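# On the Hessian of the Lagrangian in a trust region subproblem: a short proof of Yuan's theorem

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a quadratic function over a ball, subject to a bound on the norm of an affine function. Yuan showed that, if the constraints can be satisfied strictly, then every global solution has multipliers for which the Hessian of the Lagrangian has at most one negative eigenvalue. We give a short, self-contained proof that uses a penalty function and the fact that a continuous odd function on a circle has a zero. Unique and non-unique multipliers are treated together. For $p$ strictly feasible convex quadratic constraints, one of which is a ball, the argument and the Borsuk–Ulam theorem give the sharp bound $p-1$.

*Key words:* Trust region subproblem, quadratic constraints, global optimality conditions, penalty function.

## 1. Introduction

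This paper concerns the problem

$$\min_{d\in\mathbb{R}^n}\ f(d)=g^{\mathrm T}d+\tfrac12 d^{\mathrm T}Bd \tag{1.1}$$

subject to

$$\|d\|\le\Delta, \tag{1.2}$$

$$\|A^{\mathrm T}d+c\|\le\xi. \tag{1.3}$$

Here $B$ is any symmetric $n\times n$ matrix, $A$ is any $n\times m$ matrix, $g\in\mathbb{R}^n$, $c\in\mathbb{R}^m$, $\Delta>0$, and the norm is Euclidean. Celis, Dennis and Tapia (1985) introduced the problem to compute trust region steps for equality constrained optimization. Like Yuan (1990), we assume that

$$\xi>\min_{\|d\|\le\Delta}\|A^{\mathrm T}d+c\|. \tag{1.4}$$

We write the constraints as $h_1(d)\le0$ and $h_2(d)\le0$, with the convex functions

$$h_1(d)=\tfrac12(\|d\|^2-\Delta^2),\qquad h_2(d)=\tfrac12(\|A^{\mathrm T}d+c\|^2-\xi^2). \tag{1.5}$$

Multiplying a minimizer in (1.4) by a number slightly less than one gives a point $\bar d$ such that

$$h_1(\bar d)<0,\qquad h_2(\bar d)<0. \tag{1.6}$$

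Without (1.3), the Hessian of the Lagrangian is positive semidefinite at a global solution (Gay, 1981; Moré and Sorensen, 1983). Yuan (1990) showed that this can fail with both constraints present. He proved that there is at most one negative eigenvalue if the multipliers are unique (his Theorem 2.1), and that in general the multipliers can be chosen so that this holds (his Theorem 2.4). Peng and Yuan (1997) studied two general quadratic constraints. Bomze and Overton (2015) gave optimality conditions based on copositivity, including a complete characterization in the degenerate case.

Yuan's proof starts from the Kuhn–Tucker theorem and then divides according to the active constraints. For two independent gradients it uses the implicit function theorem and an intersection of a circle with an ellipse. For dependent gradients it uses limits of sets of directions and the result on two quadratic forms now called Yuan's lemma. The shortest version known to us replaces some of these steps by standard second order conditions; see Baccari and Trad (2004) and Haeser (2017) for the dependent case. It then rests on those conditions and, through them, still on Yuan's lemma.

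In Section 2 we prove both of Yuan's theorems by one argument. It has no division into cases, and it needs no multiplier rule, second order condition, implicit function theorem or theorem of the alternative. The idea is to count negative eigenvalues at a *global* minimizer of a penalty function, where a single inequality does the counting, and then to take a limit.

The ingredients have precedents. The penalty function and the passage to the limit follow McShane's (1973) proof of the multiplier rule. Bounds on the number of negative eigenvalues that hold without regularity are familiar from Arutyunov (1998), where the bound for a local solution is the number of constraints. Our odd function is an algebraic form of Yuan's intersection of a circle with an ellipse. What we add is their combination through inequality (2.7). Section 3 explains why this removes the cases.

## 2. Properties of a global solution

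Eigenvalues are counted with multiplicity, and $a^+=\max\{a,0\}$. The following statement contains Theorems 2.1 and 2.4 of Yuan (1990), whose $\lambda,\mu$ are our $\lambda_1,\lambda_2$.

**Theorem 2.1.** *Suppose that (1.4) holds and that $d^*$ is a global solution of (1.1)–(1.3). Then there are $\lambda_1,\lambda_2\ge0$ such that*

$$(B+\lambda_1I+\lambda_2AA^{\mathrm T})d^*=-(g+\lambda_2Ac), \tag{2.1}$$

$$\lambda_1(\Delta-\|d^*\|)=0,\qquad \lambda_2(\xi-\|A^{\mathrm T}d^*+c\|)=0, \tag{2.2}$$

*and such that*

$$H(\lambda)=B+\lambda_1I+\lambda_2AA^{\mathrm T} \tag{2.3}$$

*has at most one negative eigenvalue. In particular, if (2.1)–(2.2) have only one non-negative solution $\lambda$, then that solution has this property.*

**Proof.** Fix $\varepsilon>0$, and for $k=1,2,\dots$ put

$$q(d)=f(d)+\tfrac12\varepsilon\|d-d^*\|^2,\qquad P_k(d)=q(d)+\tfrac12k\sum_i\big(h_i(d)^+\big)^2. \tag{2.4}$$

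Since $P_k$ grows like $\|d\|^4$, the sets $\{d \mid P_k(d)\le f(d^*)\}$ are compact. They contain $d^*$ and decrease with $k$. A point in all of them is feasible and satisfies $q(d)\le f(d^*)$, so it equals $d^*$. We can therefore fix $k$ so large that a global minimizer $x$ of $P_k$ satisfies $\|x-d^*\|<\varepsilon$. Define

$$\nu_i=k\,h_i(x)^+,\qquad L=q+\sum_i\nu_ih_i.$$

The quadratic function $L$ has Hessian $M=H(\nu)+\varepsilon I$, and

$$\nabla L(x)=\nabla P_k(x)=0. \tag{2.5}$$

We show that $M$ has at most one negative eigenvalue. The inequality $((a+\delta)^+)^2\le(a^++\delta)^2$, with $a=h_i(x)$ and $\delta=h_i(d)-h_i(x)$, gives for every $d$

$$0\le P_k(d)-P_k(x)\le L(d)-L(x)+\tfrac12k\sum_i\big(h_i(d)-h_i(x)\big)^2. \tag{2.6}$$

Put $d=x+ts$ with $\|s\|=1$, use (2.5), and divide by $\frac12t^2$. With $y=\nabla h_2(x)$, the result is

$$s^{\mathrm T}Ms+k\big(x^{\mathrm T}s+\tfrac12t\big)^2+k\big(y^{\mathrm T}s+\tfrac12t\|A^{\mathrm T}s\|^2\big)^2\ge0. \tag{2.7}$$

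This holds for $t\ne0$, and hence by continuity for all $t$. The choice $t=-2x^{\mathrm T}s$ leaves

$$s^{\mathrm T}Ms+k\,\varphi(s)^2\ge0,\qquad\text{where}\quad\varphi(s)=y^{\mathrm T}s-(x^{\mathrm T}s)\|A^{\mathrm T}s\|^2. \tag{2.8}$$

The function $\varphi$ is continuous and odd, so it has a zero on the unit circle of every two-dimensional subspace. Thus $M$ is not negative definite on any such subspace, as required.

Now let $\varepsilon\to0$, so that $x\to d^*$. Convexity of $h_i$, the inequalities $\nu_ih_i(x)\ge0$, and (2.5) give

$$\sum_i\nu_ih_i(\bar d)\ \ge\ \sum_i\nu_i\nabla h_i(x)^{\mathrm T}(\bar d-x)\ =\ -\nabla q(x)^{\mathrm T}(\bar d-x). \tag{2.9}$$

The right-hand side stays bounded, so by (1.6) the vectors $\nu\ge0$ stay bounded. Hence $\nu\to\lambda\ge0$ along some sequence $\varepsilon\to0$. The limit of (2.5) is (2.1). If $h_i(d^*)<0$, then $\nu_i=0$ for small $\varepsilon$, which gives (2.2). Finally $M\to H(\lambda)$, so by continuity of eigenvalues $H(\lambda)$ has at most one negative eigenvalue. □

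The number of constraints matters only where we find a zero of $\varphi$. To allow more constraints we use the Borsuk–Ulam theorem: for $p\ge2$, every continuous odd map from the unit sphere of $\mathbb{R}^p$ to $\mathbb{R}^{p-1}$ has a zero (Matoušek, 2003, Theorem 2.1.1).

**Theorem 2.2.** *Let $p\ge1$, let $f$ and $h_1$ be as in (1.1) and (1.5), and let $h_2,\dots,h_p$ be convex polynomials of degree at most two. Suppose that some $\bar d$ satisfies $h_i(\bar d)<0$ for all $i$, and that $d^*$ minimizes $f$ globally subject to $h_i(d)\le0$, $i=1,\dots,p$. Then there are $\lambda_i\ge0$, with $\lambda_ih_i(d^*)=0$, such that $f+\sum_i\lambda_ih_i$ is stationary at $d^*$ and its Hessian has at most $p-1$ negative eigenvalues.*

**Proof.** Let the sums in the preceding proof run from $1$ to $p$, and let $M$ again be the Hessian of $L$. The derivation of (2.8) now gives, for $\|s\|=1$,

$$s^{\mathrm T}Ms+k\sum_{i=2}^p\varphi_i(s)^2\ge0,\qquad \varphi_i(s)=\nabla h_i(x)^{\mathrm T}s-(x^{\mathrm T}s)\,s^{\mathrm T}(\nabla^2h_i)s. \tag{2.10}$$

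If $p=1$, this says that $M$ is positive semidefinite. If $p\ge2$, the odd map $(\varphi_2,\dots,\varphi_p)$ has a zero on the unit sphere of every $p$-dimensional subspace. Either way $M$ has at most $p-1$ negative eigenvalues. The passage to the limit is unchanged. □

**Lemma 2.3.** *For every $p\ge2$ the bound in Theorem 2.2 is attained by a problem with unique multipliers.*

**Proof.** Take $n=p-1$ and $\Delta=1$, and let

$$f(d)=\sum_{j=1}^n\big(d_j-\tfrac12d_j^2\big),\qquad h_{j+1}(d)=-d_j,\quad j=1,\dots,n. \tag{2.11}$$

A small vector with positive components is strictly feasible. Every feasible point has $0\le d_j\le1$ and hence $f(d)\ge0$, so $d^*=0$ is a global solution. The ball is inactive there, which forces $\lambda_1=0$ and $\lambda_2=\dots=\lambda_p=1$. The Hessian of the Lagrangian is $-I$, which has $p-1$ negative eigenvalues. □

## 3. Discussion

Suppose that one tries to use the function $\varphi$ at $x=d^*$, with given multipliers and no penalty. A zero $s$ of $\varphi$ is then of one of two kinds. If $s^{\mathrm T}d^*\ne0$, the line through $d^*$ in the direction $s$ contains a second point with the same constraint values, and global optimality gives $s^{\mathrm T}H(\lambda)s\ge0$. This is Yuan's second intersection point. If $s^{\mathrm T}d^*=0$, the two points merge and $s$ is orthogonal to both constraint gradients.

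Directions of the second kind are the ones that call for second order conditions. When the gradients are dependent, they also force a careful choice of multipliers, since a poor choice can give two negative eigenvalues (Yuan, 1990, Lemma 2.2). At a minimizer of the penalty function, every point of $\mathbb{R}^n$ is available for comparison. These directions are then just the value $t=0$ in (2.7), and the limit in $\varepsilon$ chooses the multipliers.

The proof also never has to relate uniqueness of the multipliers to independence of the gradients. The two are not quite equivalent. Take $n=m=2$, $A=B=I$, $g=(-2,0)^{\mathrm T}$, $c=(-1,0)^{\mathrm T}$, $\Delta=2$ and $\xi=1$. Both constraints are active at the solution $(2,0)^{\mathrm T}$ and their gradients are parallel, yet $\lambda=0$ is the only multiplier vector.

Theorems 2.1 and 2.2 give necessary conditions only. We do not recover the finer conclusions of Bomze and Overton (2015) in the degenerate case, and we do not treat the non-convex constraints allowed by Peng and Yuan (1997).
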